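# Causality-Inspired Robustness without Knowing the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Causality-inspired prediction methods learn from heterogeneous data the directions in which a distribution may shift, but not how far it will shift. Anchor regression, DRIG and their nonlinear extension CIRRL all require a radius $\gamma$, and their optimality guarantees hold for that radius only. We show that the radius can be dispensed with. In the latent structural causal model of CIRRL, we construct a single predictor whose worst-case risk is, at every radius simultaneously, within a constant factor of that of every measurable predictor with comparable in-distribution error. The competitor may be told the radius. The constant does not depend on the dimension, the causal graph or the training interventions, and the noise need not be elliptical.

We also determine the price of not knowing the radius. Suppose the best invariant linear predictor has $\kappa$ times the in-distribution risk of least squares. Then every predictor that is linear in the representation loses a factor of at least $\kappa$ at some radius. Under Gaussian noise the optimal factor is $(2+o(1))\log\kappa$, uniformly over all such models, and our predictor attains it. A batch of $\log\kappa$ unlabeled test points reduces the factor to a universal constant, in any dimension.

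## 1 Introduction

A distributionally robust predictor minimizes the worst-case risk over an uncertainty set. Causal models allow the shape of this set to be estimated from several training environments. Anchor regression (Rothenhäusler et al., 2021) and DRIG (Shen et al., 2023) do this for linear models. Sola et al. (2025) extend the approach to nonlinear models. Their method, CIRRL, learns a representation in which the causal model is linear and fits DRIG on top of it. They also ask whether a nonlinear function of the representation could do better, and conclude that it cannot, under ellipticity and a condition on the mean shift.

All of these guarantees take the size $\gamma$ of the uncertainty set as given. This number describes future interventions, so the training data carry no information about it. The choice matters: a small value can give unbounded risk under strong interventions, and a large value gives up accuracy under weak ones. We therefore ask what can be guaranteed when $\gamma$ is unknown.

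Following Sola et al., we allow all measurable predictors, and this changes the answer. Consider a feature $Z$ that equals the response $Y$ plus a little noise plus an intervention. Least squares trusts $Z$ and fails under strong interventions. The invariant predictor ignores $Z$ and is poor under weak ones. No linear rule is good in both cases. Predicting by $Z$, clipped to the plausible range of $Y$, is good in both. A general model has many directions that become unreliable at different radii, and we show that a suitable sequence of such clippings is optimal.

Our results are the following.

1. **One predictor is near-optimal at all radii (Theorem 3).** Fix an in-distribution risk $\rho^2$, and at each radius take the most robust measurable predictor that meets it. A single predictor $f_\rho$ matches all of these at once, up to a constant factor and an additive term of order $\rho^2$. Consequently every predictor is dominated at all radii, up to a constant, by some $f_\rho$. This holds under a regularity condition on the noise, and without such a condition no predictor need have the property (Proposition 9).

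2. **The price of an unknown radius has an explicit formula (Theorem 4).** Up to constants, it is obtained from the DRIG objective by replacing the $L_2$ norm of the observational residual with an $L_q$ norm of logarithmic order $q$. A predictor without tuning parameters attains it.

3. **For Gaussian noise we find the sharp constant (Theorem 5).** Suppose an invariant predictor exists and $m$ test points are predicted together. The price is then of order $1+(\log\kappa)/m$, with leading constant $2$. Linear predictors pay $\kappa$.

## 2 Related work

### 2.1 Causality-inspired robustness

Finite-radius guarantees go back to Rothenhäusler et al. (2021) and were extended by Kania and Wit (2022), Shen et al. (2023) and Sola et al. (2025). Londschien (2026) changes the shape of the uncertainty set to cover rare shifts, and retains a scale parameter. Each of these methods returns a path of predictors, one for each radius. Optimality among nonlinear predictors has also been established for invariant rules (Gnecco et al., 2023; Kühne et al., 2026).

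Test data can be used to guide the choice. Shen et al. (2023) tune DRIG on samples from the test distribution, and Zuo and Wang (2026) adapt the set of covariates to the environment. Our main theorem uses only the covariate vector at which the prediction is made. We know of no earlier guarantee in this literature that holds at all radii against all measurable predictors.

### 2.2 Adaptive estimation

Our tools come from adaptive estimation. Doing well at one point while bounding the maximum risk is the problem of Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983). Armstrong et al. (2024) use the same risk ratio as we do to combine a restricted and an unrestricted Gaussian estimator, and compute the optimum numerically in low dimension. The constant $2$ is known for a scalar normal mean (Bickel, 1983; Donoho and Johnstone, 1994). Pooling observations to remove a logarithm is the idea of block thresholding (Cai, 1999).

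The closest work is Cai and Low (2005), who characterize adaptive estimation of a linear functional over nested convex sets in Gaussian white noise. With Gaussian noise and deterministic shifts, our problem is an instance of theirs. Our lower bound combines the constrained risk argument of Brown and Low (1996) with the convex duality of Donoho (1994). Our clipping rule is related to the interval methods of Lepski (1990) and Goldenshluger and Nemirovski (1997).

The present problem differs in two ways. First, the uncertainty set contains random shifts that are constrained only through their second moments. They can be heavy-tailed, and even a Gaussian one typically lies outside the ellipsoid of admissible deterministic shifts, by a factor that grows with the dimension. Bounds for deterministic shifts therefore do not directly give dimension-free guarantees. Second, we allow non-Gaussian noise with dependent components. Its tails change the order of the price, and a single construction attains the right order for every regular law.

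## 3 Method

### 3.1 Model setup

We use the model of Sola et al. (2025). The covariates $X$ have a representation $Z=\phi^*(X)\in\mathbb R^k$ such that

$$
\begin{pmatrix}Z\\Y\end{pmatrix}=\mathbf B\begin{pmatrix}Z\\Y\end{pmatrix}+\varepsilon+v .
$$

Here $\mathbf I-\mathbf B$ is invertible and the intervention $v$ is independent of $\varepsilon$. The noise $\varepsilon$ is centered, has a positive definite covariance, and has a finite moment of some order above two. Its components may be dependent.

The covariates are generated as $X=\mathrm{dec}(Z,\tilde\varepsilon)$. The variable $\tilde\varepsilon$ is independent of $(\varepsilon,v)$, and neither its law nor the decoder depends on the environment. A deterministic injective decoder is a special case.

In training environment $e\in\mathcal E$ we have $v=\delta^e$, with $\delta^0=0$. Given weights $\omega^e$ that sum to one, the uncertainty set of radius $\gamma\ge0$ is

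$$
C^\gamma=\Big\{v:\ \mathbb E[vv^\top]\preceq\gamma\sum_e\omega^e\,\mathbb E[\delta^e\delta^{e\top}]\Big\}.
$$

Put $\xi=(\mathbf I-\mathbf B)^{-1}\varepsilon$ and $u=(\mathbf I-\mathbf B)^{-1}v$, so that $W=(Z,Y)=\xi+u$. Then $v\in C^\gamma$ means $\mathbb E[uu^\top]\preceq\gamma\Delta$, where

$$
\Sigma=\operatorname{Cov}(\xi),\qquad \Delta=\sum_e\omega^e\,\mathbb E[W^eW^{e\top}]-\Sigma\succeq0 .
$$

The matrix $\Delta$ may be singular. For a measurable predictor $f$, define

$$
\mathcal L_\gamma(f)=\sup_{v\in C^\gamma}\mathbb E_v\big[(Y-f(X))^2\big],\qquad \mathcal R_\gamma(f)=\mathcal L_\gamma(f)^{1/2}.
$$

We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

**Linear predictors.** For $b\in\mathbb R^k$ let $w_b=(-b,1)$. Then $\xi_b=w_b^\top\xi$ is the residual of $b^\top Z$ in the observational environment. Put

$$
s(b)=\|\xi_b\|_2,\qquad \beta(b)=(w_b^\top\Delta w_b)^{1/2}.
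$$

The worst-case risk of $b^\top Z$ is $s(b)^2+\gamma\beta(b)^2$. CIRRL uses its minimizer $b_\gamma$ and achieves

$$
V(\gamma)=\min_b\{s(b)^2+\gamma\beta(b)^2\}.
$$

For Gaussian noise, $V(\gamma)$ is the minimax risk among all predictors, because $b_\gamma^\top Z$ is the conditional mean of $Y$ when $u\sim N(0,\gamma\Delta)$.

Let $\sigma=s(b_0)$ be the least-squares error. Let $b_\infty$ minimize $s$ among the minimizers of $\beta$, and put

$$
\kappa=s(b_\infty)^2/\sigma^2 .
$$

Comparing the objective at $b_\gamma$ and at $b_\infty$ gives

$$
s(b_\gamma)^2\le\kappa\sigma^2\qquad\text{for all }\gamma. \tag{1}
$$

We say that *an invariant predictor exists* if $\beta(b_\infty)=0$. This holds whenever the training interventions do not act directly on $Y$, since $\beta$ then vanishes at the causal coefficient.

**The price of an unknown radius.** We compare a predictor with CIRRL tuned to the true radius:

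$$
\mathcal A(f)=\sup_{\gamma\ge0}\frac{\mathcal L_\gamma(f)}{V(\gamma)},\qquad \mathcal A^*=\inf_f\mathcal A(f).
$$

If an invariant predictor exists, the best price of a linear predictor is exactly $\kappa$. Indeed, $V\le\kappa\sigma^2$, so a finite price forces $\beta(b)=0$, and the price is then $s(b)^2/\sigma^2$.

**Batches.** We also allow $m$ independent points from the same test distribution to be predicted together. A predictor then maps $(X_1,\dots,X_m)$ to $\mathbb R^m$, and the loss is the square of

$$
|a|_m=\Big(\frac1m\sum_{i=1}^m a_i^2\Big)^{1/2}
$$

applied to the residual vector. Bold symbols denote $m$ stacked copies. The default is $m=1$, and $V$ does not depend on $m$.

### 3.2 Two-step approach

#### 3.2.1 Representation learning step

We keep the first step of CIRRL and assume, as Sola et al. do, that it recovers $\phi^*$ up to an invertible affine map. Kivva et al. (2022) and Ahuja et al. (2023) give sufficient conditions. Centering in the observational environment removes the translation. The second step is equivariant under invertible linear maps of $Z$, so we describe it in terms of $Z$ itself.

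#### 3.2.2 Radius-free robustness step

Fix $\rho>0$. For $j\ge1$ define widths and tolerances

$$
\tau_j=\rho\,\mathrm e^{\sqrt j},\qquad \eta_j=\frac{\rho}{j(j+1)},
$$

and the sets

$$
\mathcal F_j=\big\{b:\ \big\|(|\boldsymbol\xi_b|_m-\tau_j)_+\big\|_2\le\eta_j\big\}.
$$

Thus $b\in\mathcal F_j$ means that a tube of half-width $\tau_j$ around $b^\top Z$ contains the observational response, up to tolerance $\eta_j$. Each $\mathcal F_j$ is convex and compact. If it is nonempty, choose its most invariant member,

$$
a_j\in\operatorname*{arg\,min}_{b\in\mathcal F_j}\beta(b).
$$

Set $a_0=b_0$ and $\tau_0=0$. These convex programs involve only the training distributions. Under Gaussian noise, $\mathcal F_j$ is a sublevel set of $s$, so the $a_j$ can be taken on the CIRRL path.

#### 3.2.3 Final algorithm

- **Select.** Keep level $0$. For $j=1,2,\dots$, keep level $j$ if $\mathcal F_j\neq\emptyset$ and $\beta(a_j)<\beta(a_i)/2$, where $i$ is the last level kept.
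- **Initialize.** Start from the least-squares prediction $\hat{\mathbf y}=\mathbf Za_0$.
- **Clip.** For each kept level $j\ge1$, in increasing order, project $\hat{\mathbf y}$ onto the ball $\{\mathbf y:|\mathbf y-\mathbf Za_j|_m\le\tau_j\}$.

We call the result $f_\rho$. For $m=1$, each step clips the current prediction to $[a_j^\top Z-\tau_j,\ a_j^\top Z+\tau_j]$. The choice $\rho=\sigma$ leaves no tuning parameter in this step.

### 3.3 Theoretical guarantees

All proofs are in Appendix B. The first bound needs no further assumption on the noise.

**Proposition 1.** *Let $m\ge1$ and $\rho>0$. Finitely many levels are kept, and $\mathcal R_0(f_\rho)\le\sigma+\rho$. For all $\gamma\ge0$, $b\in\mathbb R^k$, $q\ge8$ and $M\ge\max\{\rho,\|\xi_b\|_q\}$,*

$$
\mathcal R_\gamma(f_\rho)\le 11\,M\,(M/\rho)^{8/q}+4\sqrt\gamma\,\beta(b). \tag{2}
$$

To compare $f_\rho$ with nonlinear competitors we need a condition on the noise. Let

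$$
\Lambda(a)=\log\mathbb E\,\mathrm e^{a^\top\varepsilon}+\log\mathbb E\,\mathrm e^{-a^\top\varepsilon},\qquad \Lambda^*(x)=\sup_a\{a^\top x-\Lambda(a)\}.
$$

**Assumption 1 ($K$-regular noise).** The function $\Lambda$ is finite near $0$, and for some $K\ge1$,

$$
D(x):=\mathrm{KL}(\varepsilon+x\,\|\,\varepsilon)\le\Lambda^*(Kx)\qquad\text{for all }x .
$$

Informally, a translation is about as hard to detect as any other change of the noise law that moves its mean by a comparable amount. Gaussian noise is $\sqrt2$-regular. Section 4.1 gives non-elliptical examples in which $K$ does not depend on the dimension. Below, $C$ is a universal constant and $C_K$ depends only on $K$. Both may change from line to line.

The next lemma is the main step. If any predictor is both accurate in distribution and robust at radius $\gamma$, then some linear predictor is comparably robust and has a residual with light tails.

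**Lemma 2.** *Let $m=1$ and let Assumption 1 hold. Suppose a measurable predictor $g$ satisfies $\mathcal R_0(g)\le r_0$ and $\mathcal R_\gamma(g)\le r$, where $0<r_0\le r<\infty$. Put $p=1+\log(r/r_0)$. Then there is $b\in\mathbb R^k$ with*

$$
\sqrt\gamma\,\beta(b)\le7r\qquad\text{and}\qquad \|\xi_b\|_q\le7Kr\Big(1+\frac{2q}{p}\Big)\quad\text{for all }q\ge1 .
$$

Taking $r_0=r$ and $q=2$ shows that $V(\gamma)$ is within a factor $C_K$ of the minimax risk at radius $\gamma$. It is therefore the right benchmark for non-Gaussian regular noise too. We can now state the main result.

**Theorem 3 (Optimality at all radii).** *Let $m=1$ and let Assumption 1 hold. For every $\rho>0$, every measurable predictor $g$ and every $\gamma\ge0$,*

$$
\mathcal R_\gamma(f_\rho)\le C\rho+C_K\Big(1+\log_+\frac{\mathcal R_0(g)}{\rho}\Big)\mathcal R_\gamma(g). \tag{3}
$$

*In particular, the following hold for all $\gamma\ge0$ simultaneously.*

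*(a) For every $\rho>0$,*

$$
\mathcal L_\gamma(f_\rho)\le C\rho^2+C_K\inf\{\mathcal L_\gamma(g):\mathcal L_0(g)\le\rho^2\}.
$$

*(b) If $\rho^2=\mathcal L_0(g)<\infty$, then $\mathcal L_\gamma(f_\rho)\le C_K\mathcal L_\gamma(g)$.*

*(c) For $\alpha\in(0,1]$, we have $\mathcal R_0(f_{\alpha\sigma})\le(1+\alpha)\sigma$ and*

$$
\mathcal L_\gamma(f_{\alpha\sigma})\le C_K\log^2(\mathrm e/\alpha)\,\inf\{\mathcal L_\gamma(g):\mathcal R_0(g)\le2\sigma\}.
$$

The infima are taken separately at each radius, while $f_\rho$ stays fixed. Once the in-distribution accuracy has been chosen, there is thus no further trade-off between radii, up to a constant. Unlike the radius, in-distribution accuracy can be measured on training data.

The remaining trade-off is with radius zero, and the next theorem quantifies it. Define

$$
V_q(\gamma)=\min_b\{\|\xi_b\|_q^2+\gamma\beta(b)^2\},\qquad q_\gamma=8+\log\frac{V(\gamma)}{\sigma^2},\qquad \mathcal B=\sup_{\gamma\ge0}\frac{V_{q_\gamma}(\gamma)}{V(\gamma)} .
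$$

**Theorem 4 (Price of an unknown radius).** *Let $m=1$ and let Assumption 1 hold. Then*

$$
\mathcal B/C_K\le\mathcal A^*\le\mathcal A(f_\sigma)\le C_K\,\mathcal B .
$$

*Moreover, $\mathcal A(f_\sigma)\le C_K\log^2(\mathrm e\kappa)$.*

For Gaussian noise the same predictor attains the sharp constant, for every batch size.

**Theorem 5 (Gaussian noise).** *Let $\varepsilon$ be Gaussian, let $m\ge1$, and put $\lambda=\sqrt{2(\log\kappa)/m}$. Then*

$$
\mathcal A(f_\sigma)^{1/2}\le\lambda+29 .
$$

*If an invariant predictor exists, then every measurable predictor $g$ satisfies*

$$
\mathcal A(g)^{1/2}\ge\max\big\{1,\ \lambda-2\sqrt{\log_+\lambda}-1\big\}.
$$

Hence $\mathcal A^*\asymp1+(\log\kappa)/m$ in every Gaussian model with an invariant predictor. As $(\log\kappa)/m\to\infty$,

$$
\mathcal A^*=(2+o(1))\,\frac{\log\kappa}{m},
$$

uniformly in $k$, $\Sigma$ and $\Delta$. A batch of order $\log\kappa$ is necessary and sufficient for a bounded price, even when it is far smaller than the dimension.

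In the Gaussian case the method needs only second moments, and these may be estimated.

**Corollary 6.** *Let $\varepsilon$ be Gaussian and let $0<\theta\le1/3$. Suppose $\tilde\Sigma$ and $\tilde G$ lie, in the positive semidefinite order, between $1-\theta$ and $1+\theta$ times $\Sigma$ and $\Sigma+\Delta$, respectively. Let $\hat f$ be the predictor $f_\sigma$ of the Gaussian model with matrices*

$$
\hat\Sigma=\frac{\tilde\Sigma}{1-\theta},\qquad \hat\Delta=\frac{\tilde G}{1-\theta}-\frac{\tilde\Sigma}{1+\theta}.
$$

*Then, in the true model and for all $\gamma\ge0$,*

$$
\mathcal L_\gamma(\hat f)\le(2+5\theta\gamma)\Big(\sqrt{2\log(2\kappa)/m}+29\Big)^2V(\gamma).
$$

**Remark.** The upper bounds for $f_\rho$ never use that $v$ is independent of $\varepsilon$. The lower bounds in this section use only deterministic shifts. The theorems therefore also hold, with the same benchmark $V$, for every uncertainty set between the deterministic shifts in $C^\gamma$ and the noise-dependent perturbations that obey the same second-moment bound.

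## 4 Examples

### 4.1 Regular noise

**Proposition 7.**

*(a) Let $\varepsilon=H+G$, where $G\sim N(0,S)$ with $S\succ0$ is independent of $H$. If $\mathbb E\,\mathrm e^{a^\top H}\le\mathrm e^{La^\top Sa/2}$ for all $a$, then $\varepsilon$ is $\sqrt{2(1+L)}$-regular.*

*(b) The centered Laplace and logistic laws are $5$-regular.*

*(c) $K$-regularity is preserved by concatenating independent vectors and by linear maps.*

Part (a) allows a hidden confounder to act on all coordinates in an arbitrary nonlinear way, provided its effect $H$ is sub-Gaussian. By (b) and (c), a linear model with independent Gaussian, Laplace or logistic sources is $5$-regular, whatever the scales and the number of observed and hidden variables.

### 4.2 The price depends on the tails

The bound $\log^2(\mathrm e\kappa)$ in Theorem 4 cannot be improved.

**Corollary 8.** *Let $m=1$ and let Assumption 1 hold. Suppose $b_\infty$ is the only zero of $\beta$ and $\xi_{b_\infty}$ has a Laplace law. Then $\mathcal A^*$ is within a factor $C_K$ of $\log^2(\mathrm e\kappa)$.*

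Two models with the same second moments have the same CIRRL path. Their prices can nevertheless be of order $\log\kappa$ and $\log^2\kappa$.

### 4.3 Irregular noise

Without a condition on the noise, the conclusion of Theorem 3 can fail for every method.

**Proposition 9.** *For every $A>0$ there is a model with $k=1$ and bounded noise, and there are predictors $g_1,g_2$ with $\mathcal L_0(g_1)=\mathcal L_0(g_2)=\sigma^2$, such that no predictor $f$ satisfies*

$$
\mathcal L_\gamma(f)\le A\min\{\mathcal L_\gamma(g_1),\mathcal L_\gamma(g_2)\}\qquad\text{for all }\gamma .
$$

## 5 Conclusion

For regular noise and a known radius, a linear function of the representation is optimal up to a constant. For an unknown radius, its price can be exponentially larger than the optimal one. Successive clipping closes this gap and gives one predictor that is near-optimal at all radii.

Several questions remain open. We take the representation as identified, and we treat estimation error only for Gaussian noise. Heavy-tailed laws such as the multivariate $t$ are not regular, so only Proposition 1 applies to them. We have not optimized the constants or evaluated the method empirically. Finally, we adapt to the size of the uncertainty set but keep its shape, including the weights $\omega^e$, fixed.

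## Appendix A: Symbols

| Symbol | Meaning |
|---|---|
| $\xi,\ u$ | Noise and intervention in reduced form |
| $\Sigma,\ \Delta$ | Covariance of $\xi$, and shape of the uncertainty set |
| $\xi_b,\ s(b)$ | Observational residual of $b^\top Z$, and its $L_2$ norm |
| $\beta(b)$ | Sensitivity of that residual to shifts |
| $V(\gamma)$ | Worst-case risk of CIRRL at the true radius |
| $\sigma^2,\ \kappa\sigma^2$ | Observational risks of $b_0$ and $b_\infty$ |
| $\mathcal L_\gamma,\ \mathcal R_\gamma$ | Worst-case risk and its square root |
| $a_j,\ \tau_j,\ \eta_j$ | Center, half-width and tolerance of tube $j$ |
| $\mathcal A(f)$ | Price of $f$ |

## Appendix B: Proofs

We use the following case of Rockafellar (1970, Theorem 16.3). If $\Lambda$ is a proper convex function that is finite near $0$, and $Q$ is a matrix, then

$$
\big(\Lambda\circ Q^\top\big)^*(x)=\inf\{\Lambda^*(y):Qy=x\}. \tag{4}
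$$

Proposition 7(c), whose proof uses none of the other results, shows that $\xi$ is $K$-regular when $\varepsilon$ is. In the proof of Lemma 2, $\Lambda$ and $D$ refer to $\xi$.

### Proof of Proposition 1

For $q\ge2$ we have $\big\||\boldsymbol\xi_b|_m\big\|_q\le\|\xi_b\|_q$. Hence

$$
\mathbb E(|\boldsymbol\xi_b|_m-\tau)_+^2\le\|\xi_b\|_q^q\,\tau^{2-q}. \tag{5}
$$

The right side is finite for some $q>2$, and $\tau_j^{2-q}$ decays faster than any power of $j$. So $b_\infty\in\mathcal F_j$ for all large $j$. For these $j$ the value $\beta(a_j)$ is constant, so at most one of them is kept. Thus finitely many levels are kept.

*Step 1: the effect of clipping.* Let $\Pi$ be the projection onto a closed convex set $S$. Since $\Pi$ is $1$-Lipschitz,

$$
|\mathbf Y-\Pi\hat{\mathbf y}|_m\le|\mathbf Y-\Pi\mathbf Y|_m+|\Pi\mathbf Y-\Pi\hat{\mathbf y}|_m\le\operatorname{dist}(\mathbf Y,S)+|\mathbf Y-\hat{\mathbf y}|_m .
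$$

Let $i$ be a kept level. Just after step $i$, the prediction is within $\tau_i$ of $\mathbf Za_i$. Applying the last display to each later step gives

$$
|\mathbf Y-f_\rho(\mathbf X)|_m\le|\mathbf Y-\mathbf Za_i|_m+\tau_i+\sum_{l>i\text{ kept}}\big(|\mathbf Y-\mathbf Za_l|_m-\tau_l\big)_+ .
$$

We have $Y-a^\top Z=\xi_a+w_a^\top u$ and $\|w_a^\top u\|_2\le\sqrt\gamma\,\beta(a)$. Taking $L_2$ norms,

$$
\mathcal R_\gamma(f_\rho)\le s(a_i)+\tau_i+\sum_{l>i\text{ kept}}\big\|(|\boldsymbol\xi_{a_l}|_m-\tau_l)_+\big\|_2+\sqrt\gamma\sum_{l\ge i\text{ kept}}\beta(a_l). \tag{6}
$$

The first sum is at most $\sum_l\eta_l=\rho$. The second is at most $2\beta(a_i)$, by the selection rule. With $i=0$ and $\gamma=0$ this gives $\mathcal R_0(f_\rho)\le\sigma+\rho$.

Now let $b\in\mathcal F_j$, and let $i$ be the largest kept level with $i\le j$. Either $i=j$, or level $j$ was rejected. In both cases $\beta(a_i)\le2\beta(a_j)\le2\beta(b)$. Hence the right side of (6) is at most

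$$
s(a_i)+\tau_j+\rho+4\sqrt\gamma\,\beta(b). \tag{7}
$$

*Step 2: a level that contains $b$.* Put $\tau=3M(M/\rho)^{8/q}$, and let $j$ be the first level with $\tau_j\ge\tau$. Since $\tau\ge3\rho>\tau_1$, we have $j\ge2$ and $\tau_j\le\mathrm e^{\sqrt2-1}\tau\le1.52\,\tau$.

Because $q\ge8$, we have $(\tau_j/M)^{q-4}\ge81(M/\rho)^4$. So (5) gives

$$
\mathbb E(|\boldsymbol\xi_b|_m-\tau_j)_+^2\le\frac{\rho^4}{81\,\tau_j^2}\le\eta_j^2 .
$$

The last inequality uses $j(j+1)\le6\,\mathrm e^{\sqrt j}$. Thus $b\in\mathcal F_j$.

If $i\ge1$, then $s(a_i)\le\tau_i+\eta_i\le\tau_j+\rho/2$. If $i=0$, then $s(a_0)=\sigma\le s(b)\le M\le\tau_j$. In both cases (7) is at most $2\tau_j+\tfrac32\rho+4\sqrt\gamma\,\beta(b)$, which implies (2). ∎

### Proof of Lemma 2

Define the symmetric convex sets

$$
\mathcal U=\{u\in\mathbb R^{k+1}:uu^\top\preceq\gamma\Delta\},\qquad \mathcal D=\{x\in\mathbb R^{k+1}:\Lambda^*(Kx)\le p\}.
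$$

The set $\mathcal U$ is the image of the unit ball under $(\gamma\Delta)^{1/2}$. Its support function at $w_b$ is therefore $\sqrt\gamma\,\beta(b)$.

The set $\mathcal D$ contains a neighborhood of $0$. To see this, let $\xi'$ be an independent copy of $\xi$. Since $y\mapsto\cosh\sqrt y$ is convex,

$$
\Lambda(a)=\log\mathbb E\cosh\big(a^\top(\xi-\xi')\big)\ge\log\cosh\sqrt{2a^\top\Sigma a}\ge\sqrt{2a^\top\Sigma a}-\log2 .
$$

So $\Lambda^*(x)\le\log2<p$ whenever $x^\top\Sigma^{-1}x\le2$.

*Step 1: if $u\in\mathcal U$, $x\in\mathcal D$ and $u-x=(0,\dots,0,t)$, then $|t|<7r$.*

For $a=(a_Z,a_Y)\in\mathbb R^{k+1}$, let

$$
T_a=\xi_Y+a_Y-g\big(\mathrm{dec}(\xi_Z+a_Z,\tilde\varepsilon)\big)
$$

be the residual of $g$ under the deterministic shift $a$. Since $u_Z=x_Z$, we have $T_u=T_x+t$. By hypothesis, $\|T_u\|_2\le r$ and $\|T_0\|_2\le r_0$.

We may assume $h:=|t|-\sqrt2\,r>0$. Markov's inequality gives

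$$
\pi_1:=\mathbb P(|T_x|\ge h)\ge\mathbb P(|T_u|\le\sqrt2\,r)\ge\tfrac12,\qquad \pi_0:=\mathbb P(|T_0|\ge h)\le r_0^2/h^2 .
$$

The variables $T_x$ and $T_0$ are the same function of $(\xi+x,\tilde\varepsilon)$ and of $(\xi,\tilde\varepsilon)$, respectively. Assumption 1 and the data processing inequality yield

$$
p\ge D(x)\ge\pi_1\log\frac1{\pi_0}-\log2\ge\log\frac{h}{2r_0}.
$$

Hence $h\le2\mathrm e^pr_0=2\mathrm e\,r$, and $|t|\le(\sqrt2+2\mathrm e)\,r<7r$.

*Step 2: separation.* By Step 1, the point $(0,\dots,0,7r)$ lies outside the convex set $\mathcal U-\mathcal D$. So there is $w\neq0$ with

$$
\sup_{u\in\mathcal U}w^\top u+\sup_{x\in\mathcal D}w^\top x\le7r\,w_{k+1}.
$$

The left side is positive, because $\mathcal D$ contains a neighborhood of $0$. Thus $w_{k+1}>0$, and after rescaling $w=w_b$ for some $b$. Both suprema are nonnegative, so

$$
\sqrt\gamma\,\beta(b)\le7r,\qquad \sup\{w_b^\top x:\Lambda^*(x)\le p\}\le R:=7Kr .
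$$

*Step 3: tails.* Let $\psi(t)=\Lambda(tw_b)$ for $t\in\mathbb R$. By (4) and the last display, $\psi^*(R')\ge p$ for every $R'>R$. Since $\psi^*$ is convex and $\psi^*(0)=0$, it follows that $\psi^*(yR')\ge yp$ for $y\ge1$.

Both summands of $\Lambda$ are nonnegative, so $\log\mathbb E\,\mathrm e^{\pm t\xi_b}\le\psi(t)$. Chernoff's bound, followed by $R'\downarrow R$, gives

$$
\mathbb P(|\xi_b|>yR)\le2\mathrm e^{-py}\qquad(y\ge1).
$$

Integrating, for $q\ge1$,

$$
\mathbb E\big(|\xi_b|/R-1\big)_+^q\le2\,\Gamma(q+1)\,p^{-q}\le2(q/p)^q .
$$

Therefore $\|\xi_b\|_q\le R(1+2q/p)$. ∎

### Proof of Theorem 3

Apply Lemma 2 with $\gamma=0$, $r=r_0$ and $q=2$. It gives $\sigma\le35Kr_0$ for every positive $r_0\ge\mathcal R_0(g)$. Hence

$$
\sigma\le35K\,\mathcal R_0(g). \tag{8}
$$

In particular $r_0:=\mathcal R_0(g)>0$. We may assume that $r:=\mathcal R_\gamma(g)$ is finite, and we have $r\ge r_0$.

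Take $b$ and $p$ from Lemma 2, and put

$$
R=7Kr,\qquad q=8+8\log_+(R/\rho),\qquad M=\max\{\rho,\ R(1+2q/p)\}.
$$

Since $p\ge1$, we have $M/\rho\le3q\max\{1,R/\rho\}$. Therefore

$$
(M/\rho)^{8/q}\le(3q)^{8/q}\,\mathrm e\le24\,\mathrm e .
$$

Proposition 1 now gives

$$
\mathcal R_\gamma(f_\rho)\le C\rho+CR\,(1+2q/p)+28r .
$$

From $R/\rho=7K\cdot(r/r_0)\cdot(r_0/\rho)$ and $p=1+\log(r/r_0)$ we obtain

$$
q/p\le8\big(1+\log(7K)+\log_+(r_0/\rho)\big).
$$

This proves (3).

Part (a) follows by squaring and taking the infimum. Part (b) follows because $\rho=\mathcal R_0(g)\le\mathcal R_\gamma(g)$. In (c), the in-distribution bound is from Proposition 1. The logarithm in (3) is at most $\log(2/\alpha)$, and the term $C\rho$ is absorbed using (8). ∎

### Proof of Theorem 4

Fix $\gamma$, and write $V=V(\gamma)$ and $q=q_\gamma$.

*Lower bound.* Let $A=\mathcal A(g)<\infty$. By (8), $A>0$. Apply Lemma 2 with $r_0^2=A\sigma^2$ and $r^2=AV$. Then

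$$
p=1+\tfrac12\log(V/\sigma^2)\ge q/8 .
$$

The resulting $b$ has $\|\xi_b\|_q\le119Kr$ and $\sqrt\gamma\,\beta(b)\le7r$. Hence $V_q(\gamma)\le CK^2AV$. Taking the supremum over $\gamma$ gives $\mathcal B\le CK^2A$.

*Upper bound.* Put $M=V_q(\gamma)^{1/2}\ge\sigma$. Apply Lemma 2 to the predictor $b_\gamma^\top Z$, with $r_0=r=\sqrt V$. This gives

$$
M\le7K(2+2q)\sqrt V\le16Kq\sqrt V .
$$

Consequently,

$$
(M/\sigma)^{8/q}\le(16Kq)^{8/q}\,(V/\sigma^2)^{4/q}\le128K\mathrm e^4 .
$$

Now use (2) with $\rho=\sigma$ and with a $b$ that attains $V_q(\gamma)$. It gives $\mathcal R_\gamma(f_\sigma)\le C_KM$. Thus $\mathcal A(f_\sigma)\le C_K\mathcal B$.

For the last claim, apply (3) with $\rho=\sigma$ and $g=b_\gamma^\top Z$. Here $\mathcal R_\gamma(g)=\sqrt V\ge\sigma$, and $\mathcal R_0(g)\le\sqrt\kappa\,\sigma$ by (1). ∎

### Proof of Theorem 5

**Upper bound.** Take $\rho=\sigma$ and fix any $b$. Put

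$$
s=s(b),\qquad L=\log(s^2/\sigma^2),\qquad z=\sqrt{2L},\qquad t=z/\sqrt m+4 .
$$

We show that, for a suitable level $j$ with $b\in\mathcal F_j$, the quantity (7) is at most

$$
\big(z/\sqrt m+28\big)\,s+4\sqrt\gamma\,\beta(b). \tag{9}
$$

Let $\chi=|\mathbf G|_m$, where $\mathbf G$ is a standard Gaussian vector. For every $a$, the variable $|\boldsymbol\xi_a|_m$ has the law of $s(a)\chi$. Gaussian concentration gives $\mathbb P(\chi>1+y)\le\mathrm e^{-my^2/2}$ for $y\ge0$. Integrating,

$$
\mathbb E(\chi-1-t)_+^2\le2\mathrm e^{-mt^2/2}.
$$

Let $j$ be the first level with $\tau_j\ge s(1+t)$. Since $s(1+t)\ge5\sigma>\tau_1$, we have $j\ge2$.

*Step 1: $b\in\mathcal F_j$.* By the minimality of $j$,

$$
\sqrt{j-1}\le z^2/4+\log(5+z)\le2\mathrm e^{z/2}.
$$

So $j+1\le6\mathrm e^z$. Using $\sqrt m\,t\ge z+4$ and $2\cdot6^4<\mathrm e^8$, we get

$$
\mathbb E(|\boldsymbol\xi_b|_m-\tau_j)_+^2\le2s^2\mathrm e^{-(z+4)^2/2}=2\sigma^2\mathrm e^{-4z-8}\le\frac{\sigma^2}{(j+1)^4}\le\eta_j^2 .
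$$

*Step 2: the width $\tau_j$.* We have $\tau_j/\tau_{j-1}\le\mathrm e^{1/\sqrt j}\le1+2/\sqrt j$. Also,

$$
\sqrt j\ge z^2/4+\log5\ge\frac{5+z}{3.5}\ge\frac{1+t}{3.5}.
$$

Therefore

$$
\tau_j\le s(1+t)+7s=\big(z/\sqrt m+12\big)s .
$$

*Step 3: $s(a_i)\le15s$ for every kept $i\le j$.* This is clear for $i=0$, so let $i\ge1$. Put $x=\sqrt{L/m}$. By Step 2, $\tau_j\le14s\max\{x,1\}$.

If $x\le1$, then $s(a_i)\le\tau_i+\eta_i\le15s$.

Suppose $x>1$. A standard Gaussian variable $G$ satisfies $\mathbb P(|G|\ge y)\ge\frac14\mathrm e^{-y^2}$ for $y\ge0$. Since $\chi$ is at least the absolute value of the average of the entries of $\mathbf G$,

$$
\mathbb P(\chi\ge x)\ge\mathbb P(|G|\ge\sqrt L)\ge\frac{\sigma^2}{4s^2}.
$$

As $a_i\in\mathcal F_i$ and $\tau_i\le\tau_j$,

$$
\frac\sigma2\ge\eta_i\ge\big\|(s(a_i)\chi-\tau_j)_+\big\|_2\ge\big(s(a_i)\,x-\tau_j\big)\frac{\sigma}{2s}.
$$

Hence $s(a_i)\,x\le\tau_j+s\le15sx$, as claimed.

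Steps 1–3 and $\sigma\le s$ prove (9). Now take $b=b_\gamma$. By (1), $z/\sqrt m\le\lambda$. The Cauchy–Schwarz inequality gives

$$
\mathcal L_\gamma(f_\sigma)\le\big((\lambda+28)^2+16\big)V(\gamma)\le(\lambda+29)^2V(\gamma).
$$

**Lower bound.** Let $A=\mathcal A(g)<\infty$. The residual $\xi_{b_0}$ is independent of $(\xi_Z,\tilde\varepsilon)$, so $\mathcal L_0(g)\ge\sigma^2$ and $A\ge1$. It remains to treat the case $\lambda>1$.

Put $d=\sigma\sqrt{\kappa-1}$. The vector $b_\infty$ minimizes

$$
s(b)^2=\sigma^2+(b-b_0)^\top\Sigma_{ZZ}(b-b_0)
$$

subject to $b^\top u_Z=u_Y$ for all $u$ in the range of $\Delta$. By the first-order condition, there is $u^*$ in that range with $u^*_Z=\Sigma_{ZZ}(b_\infty-b_0)/d$. It satisfies

$$
u_Z^{*\top}\Sigma_{ZZ}^{-1}u^*_Z=1,\qquad w_{b_0}^\top u^*=(b_\infty-b_0)^\top u^*_Z=d .
$$

For any $t$, the deterministic shift $tu^*$ is admissible at a large enough radius. Write $\mathbb P_t$ for the corresponding law, and define

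$$
T=\frac1{md}\sum_{i=1}^m\big(g_i(\mathbf X)-b_0^\top Z_i\big).
$$

Under $\mathbb P_t$, the variable $Y_i-b_0^\top Z_i$ equals $td$ plus a centered term independent of $\mathbf X$. By Jensen's inequality, the risk of $g$ is at least $d^2\,\mathbb E_t(T-t)^2$. Put $A'=A\kappa/(\kappa-1)$. Since $V(0)=\sigma^2$ and $V\le\kappa\sigma^2$,

$$
\mathbb E_0T^2\le A'/\kappa,\qquad \mathbb E_t(T-t)^2\le A'.
$$

Choose $a=2\sqrt{\log\lambda}$ and $t=\lambda-a$, which is positive. The likelihood ratio of $(Z_i,\tilde\varepsilon_i)_{i\le m}$ under $\mathbb P_t$ against $\mathbb P_0$ is $\exp(mt^2/2+t\sqrt m\,S)$, where $S$ is standard Gaussian under $\mathbb P_t$.

The event $\Omega=\{S\le a\}$ has $\mathbb P_t(\Omega)\ge1-\lambda^{-2}$. On $\Omega$, the likelihood ratio is at most

$$
\exp\big(m(\lambda^2-a^2)/2\big)\le\kappa/\lambda^2 .
$$

So $\mathbb E_t[T^2\mathbf 1_\Omega]\le A'/\lambda^2$. The triangle inequality in $L_2(\mathbb P_t)$ gives

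$$
t\sqrt{1-\lambda^{-2}}\le\sqrt{A'}\,(1+1/\lambda).
$$

Finally, $\kappa\ge\mathrm e^{\lambda^2/2}\ge\lambda^2$, so $A\ge(1-\lambda^{-2})A'$. Therefore

$$
\sqrt A\ge t\,(1-1/\lambda)\ge\lambda-a-1 .\qquad∎
$$

### Proof of Corollary 6

The hypotheses give

$$
\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad \Delta\preceq\hat\Delta\preceq2\Delta+5\theta\Sigma .
$$

Mark the quantities of the fitted model with hats. Inequality (6) holds for arbitrary centers and widths, so it applies to $\hat f$ in the true model. Under Gaussian noise, its right side is nondecreasing in each $s(a_l)$ and each $\beta(a_l)$. Since $s\le\hat s$ and $\beta\le\hat\beta$, it is at most the same expression computed in the fitted model.

Hence $\mathcal R_\gamma(\hat f)$ is bounded by (9), computed in the fitted model, for every $b$. Take $b=b_\gamma$, the true CIRRL coefficient. Then

$$
\hat s(b)^2/\hat\sigma^2\le2\kappa,\qquad \hat s(b)^2+\gamma\hat\beta(b)^2\le(2+5\theta\gamma)V(\gamma).
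$$

The claim follows from the Cauchy–Schwarz inequality, as in the proof of Theorem 5. ∎

### Proof of Proposition 7

(a) The data processing inequality gives $D(x)\le\mathrm{KL}(G+x\,\|\,G)=x^\top S^{-1}x/2$. Also $\Lambda(a)\le(1+L)\,a^\top Sa$, so

$$
\Lambda^*(Kx)\ge\frac{K^2\,x^\top S^{-1}x}{4(1+L)} .
$$

The claim follows with $K^2=2(1+L)$.

(b) Regularity is invariant under scaling, so consider the standard laws. For the Laplace law, $D(x)=|x|+\mathrm e^{-|x|}-1$. For the logistic law with density $\mathrm e^{-U}$, we have $D(x)=\mathbb E[U(\varepsilon+x)-U(\varepsilon)]$, where $|U'|\le1$, $0\le U''\le1/2$ and $\mathbb EU'(\varepsilon)=0$. In both cases $D(x)\le\min\{x^2,|x|\}$.

The moment generating functions are $(1-a^2)^{-1}$ and $\prod_{n\ge1}(1-a^2/n^2)^{-1}$. Since $-\log(1-y)\le4y/3$ on $[0,1/4]$, both laws satisfy $\Lambda(a)\le5a^2$ for $|a|\le1/2$. Choosing $a=\operatorname{sign}(x)\min\{|x|,1\}/2$ gives

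$$
\Lambda^*(5x)\ge\tfrac52\min\{x^2,|x|\}-\tfrac54\min\{x^2,1\}\ge D(x).
$$

(c) The functions $D$, $\Lambda$ and $\Lambda^*$ are additive over independent blocks. For a matrix $Q$, data processing and (4) give

$$
D_{Q\varepsilon}(x)\le\inf_{Qy=x}D_\varepsilon(y)\le\inf_{Qy=x}\Lambda_\varepsilon^*(Ky)=\Lambda^*_{Q\varepsilon}(Kx).\qquad∎
$$

### Proof of Corollary 8

The upper bound is in Theorem 4. For the lower bound, put $\bar q=8+\log\kappa$, so that $q_\gamma\le\bar q$.

If $b$ attains $V_q(\gamma)$ for some $q\in[2,\bar q]$, then $\gamma\beta(b)^2\le\|\xi_{b_\infty}\|_{\bar q}^2$. The nonnegative quadratic $\beta^2$ vanishes only at $b_\infty$, so these minimizers converge to $b_\infty$ as $\gamma\to\infty$. Hence

$$
V(\gamma)\to\kappa\sigma^2,\qquad q_\gamma\to\bar q,\qquad V_{q_\gamma}(\gamma)\to\|\xi_{b_\infty}\|_{\bar q}^2 .
$$

It follows that

$$
\mathcal B\ge\frac{\|\xi_{b_\infty}\|_{\bar q}^2}{\|\xi_{b_\infty}\|_2^2}=\frac{\Gamma(\bar q+1)^{2/\bar q}}{2}\ge\frac{\bar q^{\,2}}{2\mathrm e^2}.
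$$

Theorem 4 completes the proof. ∎

### Proof of Proposition 9

Fix $M\ge4$. Let $S$ be uniform on $[-1,1]$ with probability $1-M^{-2}$, and let it equal each of $\pm M$ with probability $M^{-2}/2$. Let $\zeta$ be an independent random sign times $1/M$. Take

$$
X=Z,\qquad \xi=(S,\ S+\zeta),\qquad \Delta=\operatorname{diag}(1,0).
$$

Then only $Z$ is shifted, and $\sigma=1/M$. Define

$$
g_1(z)=z,\qquad g_2(z)=z\,\mathbf 1\{|z|\le1\text{ or }|z|=M\}.
$$

Both have observational risk $\sigma^2$, and $\mathcal L_\gamma(g_1)=\sigma^2+\gamma$. Under any independent shift, $\mathbb P(|Z|=M)\le M^{-2}$, so $\mathbb E\,g_2(Z)^2\le2$. Since $\mathbb ES^2\le4/3$, we get $\mathcal L_\gamma(g_2)\le8$ for all $\gamma$.

Let $f$ be any predictor, and put $I=[M-\sigma,M+\sigma]$.

Suppose first that $f\le M/2$ on at least half of $I$, in Lebesgue measure. A shift that is uniform on $[-\sigma,\sigma]$ is admissible at radius $\sigma^2$. Restricting to the event $S=M$ gives

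$$
\mathcal L_{\sigma^2}(f)\ge\frac1{2M^2}\cdot\frac12\cdot\frac{M^2}4=\frac{M^2}{32}\,\mathcal L_{\sigma^2}(g_1).
$$

Otherwise, shift $Z$ by the constant $M$. With probability at least $\sigma/4$, both $|S|\le\sigma$ and $f(S+M)>M/2$. Therefore

$$
\mathcal L_{M^2}(f)\ge\frac\sigma4\cdot\frac{M^2}{16}\ge\frac M{512}\,\mathcal L_{M^2}(g_2).
$$

Taking $M$ large enough proves the claim. ∎
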